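# Glassy Market Oscillations in the Noisy Batch Minority Game: Exact Solution in Two Small-α Scaling Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch minority game with inhomogeneous decision noise deep in its non-ergodic phase, from a *tabula rasa* start and with $N\to\infty$ taken before the long-time limit. The ratio $\alpha=p/N$ is sent to zero in two scaling regimes. In the first, Gaussian additive noise is close to the strength at which it stops damping the market's period-two oscillation. In the second, strong multiplicative noise or a majority of random traders is combined with a non-zero Gaussian additive part. In these limits, and for all but a vanishing fraction of times, we (i) prove that the envelope of the oscillation obeys the equilibrium dynamical equations of a spherical spin glass, (ii) obtain the volatility matrix, including its non-persistent part, from a closed mode-coupling equation, and (iii) locate a second phase transition, far below $\alpha_c$, at which the correlations of the envelope acquire a plateau. The plateau is fixed by marginal stability. Neither stationarity nor absence of long-term memory is assumed. Fixed $\alpha$ and purely multiplicative noise are not covered.

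## I. INTRODUCTION

The Minority Game (MG) [1] describes $N$ adaptive traders who react to one of $p$ pieces of public information and gain by acting against the majority. Its main observable is the volatility $\sigma^2$, the mean square of the total bid. As $\alpha=p/N$ is lowered, the volatility first drops below its value for random trading. Beyond a phase transition at $\alpha_c$ it rises again [2,3], and from unbiased initial conditions it grows like $1/\alpha$, because crowds of agents switch strategy in step. Decision noise can remove this excess [4].

For the batch MG, Heimel and Coolen [5] derived closed dynamical equations in the limit $N\to\infty$. Coolen, Heimel and Sherrington [6] extended them to inhomogeneous additive and multiplicative noise. For $\alpha>\alpha_c$ these equations give the persistent order parameters. The volatility also involves the non-persistent ones, and had to be approximated. For $\alpha<\alpha_c$, Ref. [6] solved the first time steps and found that noise damps a period-two oscillation, but left the stationary state open.

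Other work on this oscillation includes a leading-order solution of constant amplitude for the noiseless game [5] and a study of correlated strategies [7]. There is a linear stability estimate for the on-line game, whose authors saw a crossover in simulations rather than a sharp transition [8]. There are also exact solutions of spherical variants, where the binary decisions are replaced by linear ones [9]. None of these determines how long the oscillation of the binary game stays coherent, or whether coherence sets in at a sharp point.

We answer both questions in two scaling limits $\alpha\to0$, defined in Sec. II, for *tabula rasa* initial conditions and noise with a non-zero Gaussian additive part. The envelope of the oscillation turns out to move in a random landscape built from the strategies, with the decision noise as a heat bath. At most late times its correlations solve a single closed equation, which has a sharp glass transition. This is the Theorem of Sec. VII. For example, suppose that agent $i$ uses the better strategy with probability $(1+\lambda_i)/2$, with small $\lambda_i$, and let the additive noise tend to zero after the scaling limit. The transition is then at
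$$\alpha_g=\frac{4}{\pi^2}\langle\lambda\rangle^2\langle\lambda^2\rangle ,$$
whereas the equations of [6] give $\alpha_c\simeq2\langle\lambda\rangle^2/\pi$.

The limiting equations, and the prediction of a marginally stable plateau, come from the theory of spherical spin glasses [10,11]. For those models the dynamical equations were proved in [12], and analysed at high temperature in [13] and for Gibbs initial conditions in [14]. Huang and Sellke [15] showed that their Langevin dynamics does not reach stable wells. We borrow two further ideas from that field: bounded entropy production enforces the fluctuation-dissipation relation [16], and the overlap of two copies of an equilibrium process is its correlation at the sum of their times [17]. The MG is a discrete-time process with no given Gibbs measure, so all of this has to be established for the game itself.

## II. MODEL DEFINITIONS

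Agent $i$ holds two strategies $\mathbf R_{i1},\mathbf R_{i2}$, drawn independently and uniformly from $\{-1,1\}^p$. Put $\boldsymbol\omega_i=(\mathbf R_{i1}+\mathbf R_{i2})/2$ and $\boldsymbol\xi_i=(\mathbf R_{i1}-\mathbf R_{i2})/2$. The decisions $s_i(t)=\pm1$ determine the bids and the valuations through
$$\mathbf A(t)=\frac1{\sqrt N}\sum_i[\boldsymbol\omega_i+s_i(t)\boldsymbol\xi_i],\qquad q_i(t+1)=q_i(t)-\frac2{\sqrt N}\boldsymbol\xi_i\cdot\mathbf A(t),\tag{1}$$
with $q_i(0)=0$.

We allow both kinds of noise considered in [6]. An agent adds Gaussian noise of strength $T_i$ to $q_i$, takes the sign, and reverses it with probability $(1-\lambda_i)/2$. The mean decision is then
$$f_i(q)=\lambda_i\,{\rm erf}\big[q/(\sqrt2\,T_i)\big].\tag{2}$$
We realise this rule as $s_i(t)={\rm sgn}[f_i(q_i(t))+z_i(t)]$, with independent $z_i(t)$ uniform on $[-1,1]$.

The types $(\lambda_i,T_i)$ are i.i.d. and independent of the strategies. With probability $1-\eta$ an agent is a *random trader*, with $T_i=\infty$ and $f_i=0$. The other agents are called *attentive*, and $\langle\cdots\rangle$ denotes an average over them.

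The volatility matrix and the correlation function are
$$\Xi_{tt'}=\lim_{N\to\infty}\frac1p\mathbf A(t)\cdot\mathbf A(t'),\qquad C_{tt'}=\lim_{N\to\infty}\frac1N\sum_is_i(t)s_i(t'),$$
and $\sigma_t^2=\Xi_{tt}$. We write $G_{tt'}$ for the response of the mean decision at time $t$ to a field added to the update of $q$ at time $t'$.

Times will be measured in units of $1/\varepsilon$ and valuations in units of $\rho$, where
$$\varepsilon=\sqrt{\alpha/\eta},\qquad\rho=(\alpha\eta)^{1/4},\qquad\text{so that}\quad\rho^2=\varepsilon\eta,\quad\alpha=\varepsilon\rho^2 .\tag{3}$$
We let $\alpha\to0$ in one of two ways.

**Regime I (additive noise near threshold).** Here $\eta=\lambda=1$ and $T=T_0(1+\frac12\Delta\sqrt\alpha)$, with $\Delta\in\mathbb R$ fixed. The variable $T_0$ has a fixed law with compact support in $(0,\infty)$, normalised by $\langle T_0^{-1}\rangle=\sqrt{2\pi}$. We put
$$\beta^2=\frac2\pi\langle T_0^{-2}\rangle,\qquad\nu=\frac{\langle T_0^{-3}\rangle}{\sqrt{2\pi}},\qquad M(c)=\beta^2c.\tag{4}$$

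**Regime II (strong randomisation).** Here $\eta\in(0,1]$ may depend on $\alpha$, and attentive agents have $\lambda=\rho\ell/\eta\le1$ and $T=\rho\theta$. The pair $(\ell,\theta)$ has a fixed law with compact support in $(0,\infty)^2$, and $\langle\ell/\theta\rangle>\sqrt{2\pi}$. We define $v>0$ and $M$ by
$$\Big\langle\frac{\ell}{\sqrt{v+\theta^2}}\Big\rangle=\sqrt{2\pi},\qquad M(c)=\frac2\pi\Big\langle\ell^2\arcsin\frac{c}{v+\theta^2}\Big\rangle .\tag{5}$$

Regime II contains multiplicative noise with $\eta=1$ and $\lambda\sim\alpha^{1/4}$. It also contains purely additive noise with $\lambda=1$ and $\eta\sim\alpha^{1/3}$. In both regimes $\varepsilon\to0$ and $\rho\to0$.

## III. THE EFFECTIVE SINGLE AGENT

We first write the limit $N\to\infty$ in a form that gives estimates uniform in time. Give $\mathbb R^p$ the squared norm $p^{-1}\sum_\mu x_\mu^2$, and $\mathbb R^N$ the squared norm $(\eta N)^{-1}\sum_is_i^2$. Let $(B\mathbf x)_i=\sqrt{2/p}\,\boldsymbol\xi_i\cdot\mathbf x$, with adjoint $B^*$. With $\mathbf x(t)=-\sqrt{2\alpha}\sum_{t'<t}\mathbf A(t')$ and $\boldsymbol\zeta=\sqrt{2/N}\sum_i\boldsymbol\omega_i$, Eq. (1) becomes
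$$\mathbf x(t+1)=\mathbf x(t)-\eta B^*\mathbf s(t)-\sqrt\alpha\,\boldsymbol\zeta,\qquad\mathbf q(t)=B\mathbf x(t).\tag{6}$$

The limiting probability space carries a type, uniform variables $z_0,z_1,\ldots$, and a Hilbert space $H$ of centred Gaussian variables, these three being independent. Let $L$ be the space of square-integrable random variables, with inner product $\eta^{-1}\mathbb E[FF']$. For $F$ vanishing on random traders, $\eta^{-1}\mathbb EF=\langle F\rangle$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ in both $H$ and $L$.

The space $H$ and an isometry $\Phi:L\to H$ are built recursively. Start from $L_{-1}=\{0\}$ and $H_0=\mathbb R\zeta$, with $\zeta$ a standard Gaussian. Let $L_t$ consist of the square-integrable functions of the type, of $H_t$ and of $z_0,\ldots,z_t$. Extend $\Phi$ isometrically to $L_t$ by adjoining new independent Gaussians, and put $H_{t+1}=\mathbb R\zeta\oplus\Phi L_t$. Finally $H=\mathbb R\zeta\oplus\Phi L$.

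Define $\Pi:L\to H$ by $(\Pi F,X)=\eta^{-1}\mathbb E[FX]$. It is a contraction on variables that vanish on random traders. If $P_t$ and $E_t$ are the orthogonal projections onto $H_t$ and $L_t$, then
$$\Pi L_t\subset H_t,\qquad\Phi^*H_t\subset L_{t-1},\qquad P_t\Phi=\Phi E_{t-1},\qquad\Phi^*\zeta=0.\tag{7}$$

Call a vector *computable* if it is obtained, in a number of steps independent of $N$, from $\boldsymbol\zeta$ and from square-integrable functions of each agent's own type and noise. The permitted steps are $B$, $B^*$, linear combinations with deterministic coefficients, and, in $\mathbb R^N$, componentwise smooth Lipschitz maps or the decision rule with fresh noise.

**Proposition.** *As $N\to\infty$, inner products of computable vectors converge in probability. The limits are found by performing the same steps in $H$ and $L$, with*
$$BX=X+\varepsilon\Phi^*X,\qquad B^*F=\Pi F+\varepsilon\Phi F.\tag{8}$$

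This is a form of the state evolution theorem; see Appendix A. We denote the limits of the vectors in (6) by $x_t\in H_t$ and $q_t,s_t\in L_t$. The $z_t$ have bounded density and are independent of $H$, so Gaussian integration by parts gives, recursively in time,
$$x_s=-\sum_{u<s}K_{su}(\eta\varepsilon\Phi s_u+\sqrt\alpha\,\zeta),\qquad q_s=x_s-\alpha\sum_{u<s}K_{su}s_u,\tag{9}$$
$$K_{u+1,u}=1,\qquad K_{s+1,u}=K_{su}-\sum_{u<r\le s}\Gamma_{sr}K_{ru}.\tag{10}$$
Here $\Gamma_{sr}$ is the expected derivative, with respect to $x_r$, of the noise-averaged decision at time $s$ in the process $q$ of (9). Thus $G_{su}=\sum_{u<r\le s}\Gamma_{sr}$ and $K_{s+1,u}-K_{su}=(1+G)^{-1}_{su}$, and (9) is the single-trader process of [6]. Also
$$\Xi_{tt'}=\frac1{2\alpha}(x_{t+1}-x_t,\;x_{t'+1}-x_{t'}).\tag{11}$$

## IV. SLOW DYNAMICS OF THE OSCILLATION

We remove the period-two oscillation by putting
$$U_t=\frac{(-1)^tx_t}\rho,\quad Y_t=\Phi^*U_t,\quad\varphi(u)=\frac\eta\rho f(\rho u),\quad n_t=(-1)^t\sqrt\eta\,[s_t-f(q_t)].$$
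The variable $n_t$ has mean zero given the type, all of $H$ and $z_0,\ldots,z_{t-1}$. Hence the $n_t$ are mutually orthogonal, $\Pi n_t=0$, and $\Phi n_t\perp H_t$. Moreover $\|n_t\|^2=1-O(\varepsilon)$ when $U_t$ is bounded.

Integration by parts gives $\Pi\varphi(U)=g(\|U\|^2)U$, where $g(\|U\|^2)=\langle\varphi'(U)\rangle$. Writing $g_t=g(\|U_t\|^2)$, we find from (6) and (8)
$$U_{t+1}=(g_t-1)U_t+\varepsilon F_\varphi(U_t)+\sqrt\varepsilon\,\Phi n_t+(-1)^t\sqrt\varepsilon\,\zeta .\tag{12}$$
The force $F_\varphi$ is defined as follows. Let $\psi$ be an odd type-dependent function, zero for random traders, with three uniformly bounded derivatives. The function $\varphi$ is of this kind. Put
$$F_\psi(U)=\frac{B^*\psi(BU)-\langle\psi'(U)\rangle U}\varepsilon,\qquad\mathcal E_\psi(U)=\langle\psi(U)\,\Phi^*U\rangle .$$
Then $\|F_\psi(U)\|=O(\|U\|)$, and on bounded sets
$$F_\psi(U)=\nabla\mathcal E_\psi(U)+O(\sqrt\varepsilon),\qquad\nabla\mathcal E_\psi(U)=\Phi\psi(U)+\Pi[\psi'(U)\Phi^*U].\tag{13}$$
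To see this, put $Y=\Phi^*U$. The first-order Taylor remainder of $\psi(U+\varepsilon Y)$ is $O(|\varepsilon Y|^{3/2})$. Pair it with a unit Gaussian and use Hölder's inequality with exponents $4/3$ and $4$. In the same way, Gaussian moment bounds show that on bounded sets $\nabla\mathcal E_\psi$ is Lipschitz, and that the third derivative of $\mathcal E_\psi$ in a direction $X$ is $O(\|X\|^3)$.

### A. The Envelope

Choose a time origin $t$. We write $U(\tau)=U_{t+\lfloor\tau/\varepsilon\rfloor}$, similarly for other quantities, and
$$W(\tau)=\sqrt\varepsilon\sum_{0\le j<\lfloor\tau/\varepsilon\rfloor}\Phi n_{t+j}.$$
The symbol $\approx$ denotes equality up to an error that vanishes with $\alpha$, uniformly for $t\ge t_*(\alpha)$ and for rescaled times in any bounded interval.

**Lemma 1.** *There is a finite $t_*(\alpha)$ beyond which $\|U_t\|$ is bounded uniformly in $\alpha$, and*
$$U(\tau)\approx U(0)+\int_0^\tau b(U(u))\,du+W(\tau),\tag{14}$$
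$$b(U)=-\gamma(U)U+\nabla\mathcal E_\varphi(U)-\kappa(U,\zeta)\zeta .$$
*In regime I, $\kappa=0$ and $\gamma(U)=\Delta+\nu\|U\|^2$. In regime II, $\kappa$ is a positive constant, $\|U(\tau)\|^2\approx v$, and*
$$\gamma(U)=v^{-1}\big[\tfrac12+(U,\nabla\mathcal E_\varphi(U))-\kappa(U,\zeta)^2\big].$$

The proof is in Appendix B. In particular $\|U(\tau)-U(\tau')\|=O(|\tau-\tau'|^{1/2})+o(1)$ on bounded intervals.

### B. The Response

Put $R_{su}=(-1)^{s-u-1}K_{su}$, and let $R(\tau,\tau')$ be its rescaled version. Eq. (9) gives
$$Y_s=\sum_{u<s}R_{su}[\varepsilon\varphi(U_u+\varepsilon Y_u)+\sqrt\varepsilon\,n_u].$$
Let $Y^\circ(\tau)\in L_{t-1}$ be the part of this sum with $u<t$. It is the agent's self-interaction with everything that happened before the origin. Define also
$$\mu(U)=\gamma(U)-\langle\varphi''(U)\Phi^*U\rangle,\qquad\Sigma(\tau,\tau')=R(\tau,\tau')\langle\varphi'(U(\tau))\varphi'(U(\tau'))\rangle .$$

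**Lemma 2.** *On bounded intervals $R$ is bounded, and*
$$R(\tau,\tau')\approx1+\int_{\tau'}^\tau\!du\,\Big[-\mu(U(u))R(u,\tau')+\int_{\tau'}^u\!du'\,\Sigma(u,u')R(u',\tau')\Big].\tag{15}$$

The proof is in Appendix C. Boundedness of $R$ implies
$$Y(\tau)\approx Y^\circ(\tau)+\int_0^\tau R(\tau,u)\varphi(U(u))\,du+\sqrt\varepsilon\sum_{0\le j<\lfloor\tau/\varepsilon\rfloor}R(\tau,\varepsilon j)\,n_{t+j}.\tag{16}$$

## V. THE FLUCTUATION-DISSIPATION RELATION

We now show that the envelope is in local equilibrium at most times. The idea is to calculate the entropy of its path twice, forwards and backwards.

Fix a small $\delta>0$ and cut time into blocks, starting at $t_k=t_*+k\lfloor\delta/\varepsilon\rfloor$. The differences $n_t-(-1)^t\sqrt\eta\,{\rm sgn}\,z_t$ are mutually orthogonal, with squared norms at most $2\mathbb E|f(q_t)|=O(\rho)$. By the central limit theorem and quantile coupling, the normalised sum of the signs $(-1)^t{\rm sgn}\,z_t$ over block $k$ is within $o(1)$ in mean square of a standard Gaussian $Z_k$. Breaking ties with the $|z_t|$, we may take $Z_k$ to be a function of the $z_t$ in that block.

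The increment of $W$ over the block is therefore $\sqrt\delta\,w_k+o(1)$, where $w_k=\Phi(\sqrt\eta Z_k)$. This unit vector is orthogonal to $H_{t_k}$ and to every $\Phi\psi(X)$ with $X\in H$. Let $b^\varepsilon$ be $b$ with $F_\varphi$ in place of $\nabla\mathcal E_\varphi$, and define
$$V_{k+1}=U_{t_k}+\delta\,b^\varepsilon(U_{t_k})+\sqrt\delta\,w_k=U_{t_{k+1}}+O(\delta^{3/2})+o(1).\tag{17}$$
The second equality follows from (14).

The $V_k$ have computable counterparts $\mathbf V_k\in\mathbb R^p$, obtained by freezing all scalar coefficients at their limiting values. The counterpart of $w_k$ is $\varepsilon^{-1}B^*(\sqrt\eta\,\mathbf Z_k)=\sqrt{2/N}\sum_i\boldsymbol\xi_iZ_{k,i}$. Given the strategies, the types and the earlier noise, this vector is exactly Gaussian. The smallest eigenvalue of its covariance tends to $(1-\sqrt\alpha)^2$ [18].

Condition on the strategies and types. By the forward chain rule, the differential entropy of $(\mathbf V_1,\ldots,\mathbf V_n)$ is at least $\frac12np\,\{\log[2\pi e\delta(1-\sqrt\alpha)^2]+o(1)\}$ as $N\to\infty$. Now let $\hat{\mathbf V}_k$ be any computable prediction of $\mathbf V_k$ made from $\mathbf V_{k+1},\ldots,\mathbf V_n$, the strategies and the types. In the backward chain rule, each term is at most the entropy of an isotropic Gaussian with the same mean square error.

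These errors converge by the Proposition. They are uniformly integrable on the event, of probability tending to one, that $B$ and $\boldsymbol\zeta$ have bounded norms. Letting $N\to\infty$ gives
$$\sum_{k<n}\log\|V_k-\hat V_k\|^2+\log\|V_n\|^2\ge n\log[\delta(1-\sqrt\alpha)^2].$$
Write ${\rm Av}=\limsup_{\alpha\to0}\limsup_{n\to\infty}n^{-1}\sum_{k\le n}$. Since $\log y\le y-1$, the last inequality implies
$${\rm Av}\,\big[\delta-\|V_k-\hat V_k\|^2\big]\le0.\tag{18}$$

One prediction almost saturates this bound. Put $b_k=b(V_k)$, $d_k=V_{k+1}-V_k$ and $r_k=d_k+\delta b_{k+1}$. Then
$$\|r_k\|^2=\|d_k-\delta b_k\|^2+2\delta(d_k,b_k+b_{k+1})+\delta^2(\|b_{k+1}\|^2-\|b_k\|^2).$$
The last term telescopes. In the first, (17) shows that $d_k-\delta b_k$ is, up to $o(1)$, the sum of $\sqrt\delta\,w_k$ and an orthogonal vector of norm $O(\delta^{3/2})$. The first term is thus $\delta+O(\delta^3)+o(1)$.

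In the middle term, the gradient part of $b$ telescopes by the trapezoid rule, with error $O(\delta^{3/2})$ in the inner product. For the radial part, with $\gamma_k=\gamma(V_k)$,
$$(d_k,\gamma_kV_k+\gamma_{k+1}V_{k+1})=\tfrac12(\gamma_k+\gamma_{k+1})(\|V_{k+1}\|^2-\|V_k\|^2)+\tfrac12(\gamma_{k+1}-\gamma_k)\|d_k\|^2.$$
The second piece is $O(\delta^{3/2})$. The first telescopes in regime I and is $O(\delta^{3/2})+o(1)$ in regime II. Altogether ${\rm Av}\|r_k\|^2\le\delta+O(\delta^{5/2})$.

Let $h_k$ be bounded and computable from $V_{k+1},\ldots,V_{k+j}$, with $j$ fixed. In (18) take $\hat V_k=V_{k+1}+\delta b^\varepsilon(V_{k+1})+c_kh_k$, with the best constant $c_k$. This lowers the squared error by $(r_k,h_k)^2/\|h_k\|^2+o(1)$, and hence
$${\rm Av}\,|(r_k,h_k)|=O(\delta^{5/4}).\tag{19}$$
We use (19) in two ways.

First, $r_k=2(U_{t_{k+1}}-U_{t_k})-\sqrt\delta\,w_k+O(\delta^{3/2})+o(1)$. Sum over the $O(1/\delta)$ blocks in $[\tau',\tau]$, with $h_k$ the vector $V$ at the end of this interval. The quantity
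$$2(U(\tau)-U(\tau'),U(\tau))-(W(\tau)-W(\tau'),U(\tau))\tag{20}$$
then has modulus $O(\delta^{1/4})$ on average over the origin $t$. Since $\delta$ is arbitrary, this average is zero. By (16), the second inner product in (20) is $\approx\int_{\tau'}^\tau R(\tau,u)\,du$.

Second, let $\mathcal O(U)$ be $\|U\|^2$, $(U,\zeta)$ or $\mathcal E_\psi(U)$. Its gradient is computable up to $o(1)$ by (13), and $\nabla\mathcal O(V_k)\perp w_k$. Therefore
$$(\nabla\mathcal O(V_k),d_k)=\delta(\nabla\mathcal O(V_k),b_k)+O(\delta^{3/2})+o(1).$$
At the other end of the block we use $d_k=r_k-\delta b_{k+1}$. The trapezoid rule gives
$$\mathcal O(V_{k+1})-\mathcal O(V_k)=\tfrac12(r_k,\nabla\mathcal O(V_{k+1}))+O(\delta^{3/2})+o(1).$$
As before, $|\mathcal O(U(\tau))-\mathcal O(U(0))|$ has average zero. The same then holds for $\mu$. Indeed $\mu=\Delta+\nu\|U\|^2+O(\rho)$ in regime I, while in regime II $v\mu=\frac12+\mathcal E_\psi-\kappa(U,\zeta)^2$ with $\psi=\varphi+u\varphi'-v\varphi''$.

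Finally, $\sum_t\|(P_t-P_{t-1})U_s\|^2\le\|U_s\|^2$ for each $s$. The integral of $\|(P_t-P_{t-1})U(\tau)\|^2$ over a bounded interval of $\tau$ thus has average $O(\varepsilon)$ over $t$.

Call a sequence of pairs $(\alpha,t)$, with $\alpha\to0$ and $t\ge t_*(\alpha)$, *regular* if, uniformly on bounded intervals,
$$\begin{gathered}(U(\tau),U(\tau'))-\|U(0)\|^2+\tfrac12\int_{\tau'}^\tau R(\tau,u)\,du\to0\qquad(\tau\ge\tau'),\\ \mu(U(\tau))-\mu(U(0))\to0,\qquad(P_t-P_{t-1})U(\tau)\to0.\end{gathered}\tag{21}$$

**Lemma 3.** *Suppose that, along some sequence $\alpha\to0$, sets $S_\alpha$ of times have upper densities bounded away from zero. Then there is a regular sequence with $t\in S_\alpha$.*

*Proof.* Take the countably many non-negative quantities whose averages were just shown to vanish, at rational rescaled times. Truncate each at one and add them with summable weights. The sum has vanishing average, so by Markov's inequality it tends to zero along a suitable choice of $t\in S_\alpha$. Equicontinuity of $U$ and $W$ gives the uniformity in (21). ∎

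## VI. THE STATIONARY STATE

Fix a regular sequence, to which $\approx$ now refers. Passing to a subsequence, we may assume that $\mu(U(0))\to\mu$ and $\|U(0)\|^2\to v$. In regime I the number $v$ is still unknown. For Gaussians of variance $v$ and covariance $c$, the averages $\langle\varphi(U)\varphi(U')\rangle$ and $\langle\varphi'(U)\varphi'(U')\rangle$ tend to $M(c)$ and $M'(c)$.

Eqs. (15) and (21) form a closed Volterra system, in which the values at one lag involve only smaller lags. By Gronwall's inequality, $(U(\tau),U(\tau'))$ and $R(\tau,\tau')$ converge locally uniformly to its unique locally bounded solution. The system is invariant under time shifts, so this solution depends only on $\tau-\tau'$. Calling it $(\mathcal C,R)$, we have
$$R=-2\mathcal C',\qquad R'=-\mu R+\Sigma*R,\qquad\Sigma=M'(\mathcal C)R,\tag{22}$$
with $\mathcal C(0)=v$, $R(0)=1$, and $*$ denoting convolution. These are the equilibrium equations of a mixed spherical spin glass at temperature $1/2$ [10]. The constant $\mu$ depends on the whole history of the game, and our remaining task is to determine it.

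### A. The Plateau

Let $m(\tau)=P_{t-1}U(\tau)$ be the part of the envelope that is predictable at the origin. Along a further subsequence, $(m(\tau),m(\tau'))$ converges locally uniformly to some $\mathcal Q(\tau,\tau')$. By (7) and (21), $U-m\approx\Phi(1-E_{t-1})Y$. The projection $1-E_{t-1}$ removes $Y^\circ$ from (16), leaving
$$\begin{aligned}\mathcal C(|\tau-\tau'|)-\mathcal Q(\tau,\tau')=\int_0^\tau\!\!du\int_0^{\tau'}\!\!du'\,&R(\tau-u)R(\tau'-u')\\ \times&\big[\delta(u-u')+M(\mathcal C(|u-u'|))-M(\mathcal Q(u,u'))\big],\end{aligned}\tag{23}$$
where $\delta$ is now the Dirac function. Since $M$ is Lipschitz on $[-v,v]$, this Volterra equation has at most one solution with $|\mathcal Q|\le v$. We claim that it is
$$\mathcal Q(\tau,\tau')=\mathcal C(\tau+\tau').\tag{24}$$

Comparison with the constant-coefficient version of (22) shows that $R$ grows at most exponentially, so we may take Laplace transforms, denoted by hats. For any $F$, the double transform of $F(|\tau-\tau'|)-F(\tau+\tau')$ is $2[s\hat F(s)-s'\hat F(s')]/(s^2-s'^2)$. From (22),
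$$s\hat{\mathcal C}=v-\tfrac12\hat R,\qquad s\,\widehat{M(\mathcal C)}=M(v)-\tfrac12\hat\Sigma,\qquad1/\hat R=s+\mu-\hat\Sigma.\tag{25}$$
With (24) inserted, both sides of (23) therefore transform to $[\hat R(s')-\hat R(s)]/(s^2-s'^2)$. This proves the claim.

The kernel $\mathcal C(\tau+\tau')$ is thus bounded, continuous and positive semidefinite. By Widder's theorem [19], $\mathcal C$ is the Laplace transform of a positive measure on $[0,\infty)$. Hence $\mathcal C$ decreases to a plateau $Q\ge0$, the function $R$ decreases to zero, and
$$\chi=\int_0^\infty R=2(v-Q)>0,\qquad\mu=\frac1\chi+2[M(v)-M(Q)].\tag{26}$$

Since $M'$ is non-decreasing on $[0,v]$, Eq. (25) gives for $s>0$
$$\frac{\chi-\hat R(s)}{\chi\hat R(s)}=s+\int_0^\infty(1-e^{-s\tau})\Sigma(\tau)\,d\tau>M'(Q)\,[\chi-\hat R(s)].$$
Dividing by $\chi-\hat R(s)$ and letting $s\to0$, we obtain the stability condition
$$\chi^2M'(Q)\le1.\tag{27}$$

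### B. Marginality

We next show that strict inequality in (27) forces $Q=0$. The reason is that a strictly stable state cannot retain the memory term $Y^\circ$. The following lemma makes this uniform in the age $t$ of the game.

**Lemma 4.** *Let $\mathcal A=\mathcal A_0+\mathcal A_1$ be a nilpotent operator on a Hilbert space. Suppose that $\|\mathcal A_0\|\le k<1$, that $\mathcal A_1$ has rank at most one, and that $\|\mathcal A_1\|\le k'$. Then $\|(1-\mathcal A)^{-1}\|$ is bounded in terms of $k$ and $k'$ alone.*

*Proof.* Complexify, and write $\mathcal A_1=y\otimes y^*$ with $y^*$ a linear functional. On the disc $|z|\le r=2/(1+k)$, the function
$$d(z)=1-z\,y^*\big((1-z\mathcal A_0)^{-1}y\big)$$
is analytic and bounded by some $d_0(k,k')$. It has no zeros, since at a zero $(1-z\mathcal A_0)^{-1}y$ would be a non-zero null vector of the invertible operator $1-z\mathcal A$. So $\log(d_0/|d|)$ is harmonic and non-negative. As $d(0)=1$, Harnack's inequality gives
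$$\log\frac{d_0}{|d(1)|}\le\frac{r+1}{r-1}\log d_0 .$$
Finally $(1-\mathcal A)^{-1}=S+S\mathcal A_1S/d(1)$, with $S=(1-\mathcal A_0)^{-1}$. ∎

Define $D_U:L\to H$ by
$$D_UF=\Pi[\varphi'(U)F]-\langle\varphi''(U)F\rangle U .$$
On bounded sets this operator is bounded, and Lipschitz in $U$. Gaussian integration by parts and the martingale property of $n_t$ give
$$D_U\varphi(U')=\langle\varphi'(U)\varphi'(U')\rangle U',\qquad D_Un_j=0,\qquad D_UL_j\subset H_j.\tag{28}$$
For the last relation, note that $\langle X\varphi'(U)F\rangle=(X,U)\langle\varphi''(U)F\rangle$ whenever $F\in L_j$ and $X\perp H_j$.

With $a=(U,\zeta)$, the drift is $b=-\mu(U)U+\Phi\varphi(U)+D_UY-\kappa a\zeta$. By (16) and (28), $D_UY\approx\Sigma*U+D_UY^\circ$. Variation of constants in (14) therefore gives
$$U(\tau)\approx R(\tau)U(0)+\int_0^\tau R(\tau-u)\big\{[\Phi\varphi(U)+D_UY^\circ-\kappa a\zeta](u)\,du+dW(u)\big\}.$$
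Apply $\Phi^*$ and subtract (16). Separately, take the inner product with $\zeta$. The results are
$$Y^\circ\approx R\,Y(0)+R*\Phi^*D_UY^\circ,\qquad a\approx R\,a(0)+R*[(D_UY^\circ,\zeta)-\kappa a].\tag{29}$$

Let a bar denote the average over $\tau\in[\tau_1,2\tau_1]$. Let $\simeq$ denote equality up to errors that vanish when first $\alpha\to0$ and then $\tau_1\to\infty$. Since $R$ is integrable, $\overline{R*X}\simeq\chi\bar X$ for bounded $X$. This applies to the terms in (29), because (16) and $0\le R\le1$ bound $\limsup_{\alpha\to0}\|Y^\circ(\tau)\|$ uniformly in $\tau$.

By (24), $m(\tau)\simeq m(\tau_1)$ on the averaging interval. Both $E_{t-1}\varphi(U)$ and the restriction of $D_U$ to $L_{t-1}$ depend on $U$ only through $m$ and $\|U\|$. We may therefore evaluate them at $m+\|U-m\|e$, with one fixed unit vector $e\perp H_{t-1}$. By the Lipschitz property they are constant on the interval, up to $\simeq$. With $D=D_{U(\tau_1)}$, Eq. (29) becomes
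$$\bar Y^\circ\simeq\chi\Phi^*D\,\bar Y^\circ,\qquad(1+\chi\kappa)\bar a\simeq\chi(D\bar Y^\circ,\zeta).\tag{30}$$

By (7) and (28), $\mathcal A=\chi\Phi^*D$ maps each $L_j$ into $L_{j-1}$, so it is nilpotent on $L_{t-1}$. Let $F\in L_{t-1}$, and let $X\in H_{t-1}$ be a unit vector orthogonal to $m=m(\tau_1)$. Then $X$ is independent of $m$ and of the type, so
$$|(DF,X)|=\big|\langle X\,E_{t-1}[\varphi'(U(\tau_1))]\,F\rangle\big|\le\sqrt{M'(\|m\|^2)+o(1)}\;\|F\|.$$
The component of $D$ along $m$ is bounded and has rank at most one. Also $\|m\|^2\simeq Q$.

Suppose now that $\chi^2M'(Q)<1$. Lemma 4 then applies to $\mathcal A$, with constants independent of $\alpha$, $t$ and large $\tau_1$. Eq. (30) gives $\bar Y^\circ\simeq0$, and then $\bar a\simeq0$. Since $m(\tau)\approx a\zeta+\Phi E_{t-1}Y$, Eq. (16) yields
$$m(\tau_1)\simeq\chi\,\Phi E_{t-1}\varphi(U(\tau_1)).$$
Taking norms, $Q=\chi^2M(Q)$. But $M$ is convex on $[0,v]$ with $M(0)=0$, so $Q\le\chi^2M'(Q)\,Q$, which forces $Q=0$. Together with (27), this proves
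$$4(v-Q)^2M'(Q)\le1,\qquad\text{with equality if }Q>0.\tag{31}$$

## VII. STATIONARY VOLATILITY AND PHASE DIAGRAMS

The function $4(v-c)^2M'(c)$ decreases strictly to zero on $[0,v]$. In regime I this is clear. In regime II its logarithmic derivative is at most $-2/(v-c)+c/(v^2-c^2)<0$. Hence (31) determines $Q$:
$$Q=0\ \text{ if }\ 4v^2M'(0)\le1,\qquad4(v-Q)^2M'(Q)=1\ \text{ otherwise}.\tag{32}$$

In regime II, $v$ is given by (5). In regime I we combine $\mu=\Delta+\nu v$ with (26) and (32):
$$\Delta+\nu v=\chi^{-1}+\beta^2\chi,\qquad\chi=\min\{2v,\beta^{-1}\}.\tag{33}$$
The left side increases without bound in $v$. The right side is non-increasing and diverges as $v\to0$. There is therefore exactly one solution.

Integrating (22) once and eliminating $\mu$ by (26), we find
$$2\mathcal C'(\tau)+\frac{\mathcal C(\tau)-Q}{v-Q}+4\int_0^\tau[M(\mathcal C(\tau-u))-M(Q)]\,\mathcal C'(u)\,du=0,\tag{34}$$
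with $\mathcal C(0)=v$. We can now state the result.

**Theorem.** *Consider the game (1), (2) from a tabula rasa start, in regime I or II, with $N\to\infty$ taken first. Define $v$ by (33) or (5) respectively, and $Q$ by (32). Then (34) has a unique $C^1$ solution with values in $[0,v]$. It is completely monotone and decreases to $Q$.*

*Fix $\tau_0<\infty$ and $d>0$. Call a time $t$ bad if*
$$\big|\tfrac12\varepsilon(-1)^k\,\Xi_{t+k,t}-\mathcal C(\varepsilon k)\big|>d$$
*for some $0\le k\le\tau_0/\varepsilon$, or if one of*
$$\big|\varepsilon^{-1}(-1)^kC_{t+k,t}-M(\mathcal C(\varepsilon k))\big|,\qquad\big|(-1)^k(1+G)^{-1}_{t+k,t}+4\mathcal C'(\varepsilon k)\big|$$
*exceeds $d$ for some $1\le k\le\tau_0/\varepsilon$. Then*
$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \frac1n\,\#\{t<n:\ t\text{ is bad}\}=0 .$$
*In this sense $\varepsilon\sigma^2\to2v$. The limiting correlation has a non-zero plateau if and only if $4v^2M'(0)>1$.*

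*Proof.* Regular sequences exist by Lemma 3, so Sec. VI supplies a solution of (34) with the stated properties. Uniqueness follows from Gronwall's inequality applied to $\mathcal C'$.

With $s=t+k$, Eqs. (10) and (11) give
$$\tfrac12\varepsilon(-1)^k\Xi_{st}=\tfrac14(U_{s+1}+U_s,\,U_{t+1}+U_t),\qquad(-1)^k(1+G)^{-1}_{st}=R_{s+1,t}+R_{st},$$
the second for $k\ge1$. Since $n_t\perp\varphi(U_s)$, we also have $(-1)^kC_{st}=\varepsilon\langle\varphi(U_s)\varphi(U_t)\rangle+O(\varepsilon^{3/2})$ for $k\ge1$.

By Sec. VI, every regular sequence thus has a subsequence along which $t$ is eventually not bad. If the density of bad times did not tend to zero, Lemma 3 would give a regular sequence consisting of bad times. This is a contradiction. ∎

### A. Additive Decision Noise

In regime I the transition occurs at $v=1/(2\beta)$, that is, at
$$\Delta_c=2\beta-\frac\nu{2\beta}.\tag{35}$$
For $\Delta\ge\Delta_c$ the envelope decorrelates. For $\Delta<\Delta_c$,
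$$Q=\frac{\Delta_c-\Delta}\nu,\qquad\sqrt\alpha\,\sigma^2\to\frac{2(2\beta-\Delta)}\nu .$$

Ref. [6] expected high volatility when $\langle T^{-1}\rangle$ is large enough. Within regime I, coherent oscillation begins at
$$\langle T^{-1}\rangle=\sqrt{2\pi}\,\big[1-\tfrac12\Delta_c\sqrt\alpha+o(\sqrt\alpha)\big].$$
The correction depends on the inhomogeneity through $\langle T_0^{-2}\rangle$ and $\langle T_0^{-3}\rangle$. For homogeneous noise $\Delta_c=4-\pi/2$. The first term of (35) is what a linear stability argument like that of [8] gives, and the second is the shift caused by fluctuations.

### B. Multiplicative Decision Noise and Random Traders

In regime II we return to the original parameters. The variance $V=\rho^2v$ of the valuations solves
$$\eta\,\big\langle\lambda(V+T^2)^{-1/2}\big\rangle=\sqrt{2\pi},$$
and $\alpha\sigma^2/(2V)\to1$. One finds $4v^2M'(0)=\alpha_g/\alpha$, where
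$$\alpha_g=\frac{8\eta V^2}\pi\Big\langle\frac{\lambda^2}{V+T^2}\Big\rangle .\tag{36}$$
The ratio $\alpha/\alpha_g$ is constant along the scaling limit and can take any positive value. A plateau is present exactly when $\alpha<\alpha_g$.

For purely additive noise, with a fraction $\eta$ of agents at a common $T$ and the rest trading at random, $V=\eta^2/(2\pi)-T^2$ and $\alpha_g=16V^2/\eta$.

If instead we let $T^2/V\to0$ in the limiting formulae, we obtain
$$\alpha_g=\frac4{\pi^2}\eta^3\langle\lambda\rangle^2\langle\lambda^2\rangle,\qquad\frac{(1-Q/v)^{3/2}}{(1+Q/v)^{1/2}}=\frac\alpha{\alpha_g}\quad(\alpha<\alpha_g).\tag{37}$$
For multiplicative noise of the same strength, the transition equations of [6] give $\alpha_c=2\eta^2\langle\lambda\rangle^2/\pi$ to leading order. The two transitions are thus on different scales. At fixed $\langle\lambda\rangle$, inhomogeneity leaves $\alpha_c$ and the volatility unchanged to leading order, but it raises $\alpha_g$.

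## VIII. DISCUSSION

In the two limits considered, the equations of [6] can be solved at long times inside the non-ergodic phase, non-persistent order parameters included. High volatility and coherent oscillation turn out to be different things. The volatility is of order $1/\varepsilon$ on both sides of the transition, but only on one side does the envelope stay correlated beyond the time scale $1/\varepsilon$.

The usual assumption of no long-term memory fails in the glass phase of regime II. Dropping $Y^\circ$ would give $Q=\chi^2M(Q)$. Since $M$ is strictly convex there, this is incompatible with (31) when $Q>0$.

Several questions remain open. Our transition is a property of the scaling limit, and we have not decided whether the plateau survives at arbitrarily long lags for fixed $\alpha$. We claim nothing about taking $t\to\infty$ before $N\to\infty$, or about fixed noise well below the threshold of regime I. Finally, (37) is a limit of proved formulae, not a theorem about purely multiplicative noise. For such noise $\varphi$ is discontinuous and the number $\Lambda$ of Appendix B equals $-1$, so the amplitude has an undamped mode that needs separate treatment.

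## APPENDIX A: THE LIMIT OF MANY AGENTS

We use the following state evolution theorem [20,21]. Take a rectangular matrix with fixed aspect ratio and suitably normalised i.i.d. centred sub-Gaussian entries. Starting from i.i.d. data independent of the matrix, form finitely many vectors by multiplying by the matrix or its transpose and by applying smooth Lipschitz maps componentwise. Then their empirical second moments converge in probability. In the limit each product has two parts. One is a centred Gaussian, whose covariances are the inner products of the inputs. The other is a combination of the earlier inputs of the transposed matrix, with expected derivatives as coefficients.

In our normalisation the Gaussian parts of $BX$ and $B^*F$ are $X$ and $\varepsilon\Phi F$. All our operations in $\mathbb R^p$ are linear, so the second part of $BX$ is $\varepsilon\Phi^*X$. By Gaussian integration by parts, the second part of $B^*F$ is $\Pi F$. This is (8).

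Two features of the game need an approximation. First, the decision rule is discontinuous. Replace the sign by a smooth function that differs from it only on $[-h,h]$. Since $z$ is fresh and has bounded density, the mean square difference between the two rules, evaluated at $q$ and $q'$, is $O(h+|q-q'|)$. The operator $B$ is bounded with probability tending to one, and its limit (8) is bounded. Induction over the finitely many steps shows that the error vanishes with $h$, both at large $N$ and in the limit.

Second, $\boldsymbol\zeta$ depends on the $\boldsymbol\xi_i$. Given these, its components are independent normalised sums of $N/2+o(N)$ fair signs. They can be coupled, with vanishing mean square error, to standard Gaussians independent of the $\boldsymbol\xi_i$. The same induction controls the effect of this replacement.

## APPENDIX B: THE AMPLITUDE OF THE OSCILLATION

We prove Lemma 1.

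**Regime I.** On bounded sets $g(y)=2-\varepsilon(\Delta+\nu y)+O(\varepsilon^2)$. Put $\tilde U_t=U_t+\frac12(-1)^t\sqrt\varepsilon\,\zeta$. Then (12) reads
$$\tilde U_{t+1}=\tilde U_t+(g_t-2)U_t+\varepsilon F_\varphi(U_t)+\sqrt\varepsilon\,\Phi n_t .$$
Hence
$$\|\tilde U_{t+1}\|^2-\|\tilde U_t\|^2=\varepsilon\big[1+2(U_t,F_\varphi(U_t))-2\gamma(U_t)\|U_t\|^2\big]+o(\varepsilon).$$
This is negative once $\|U_t\|$ reaches a sufficiently large constant, so $U_t$ stays bounded. Summing the recursion and using (13) gives (14), with $t_*=1$.

**Regime II.** Here $g(y)=\sqrt{2/\pi}\,\langle\ell(y+\theta^2)^{-1/2}\rangle$ is strictly decreasing, with $g(0)>2$ and $g(v)=2$. The function $h(r)=rg(r^2)$ has positive derivative. Put $r_*=\sqrt v$ and
$$\Lambda=h'(r_*)-1=1+2vg'(v)\in(-1,1).$$

We first show that $U_t$ leaves the origin. Put $\tilde U_t=U_t+(-1)^t\sqrt\varepsilon\,\zeta/g(0)$. Then
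$$\tilde U_{t+1}=(g(0)-1)\tilde U_t+(g_t-g(0))U_t+\varepsilon F_\varphi(U_t)+\sqrt\varepsilon\,\Phi n_t ,$$
and the last term is orthogonal to the others. For $t\ge1$ this gives $\|\tilde U_t\|\ge\sqrt\varepsilon/2$, and so $\|U_t\|\le2\|\tilde U_t\|$. As long as $\|U_t\|$ is below a small constant $r_0$, the norm of $\tilde U_t$ therefore grows by a factor of at least $g(0)/2>1$ per step. Hence $\|U_t\|$ enters the interval $I=[r_0,2r_*-r_0]$.

Monotonicity of $g$ and $h$ gives $|h(r)-r-r_*|<|r-r_*|$ for $r\ne0,r_*$. Since $|\Lambda|<1$, the ratio of the two sides is bounded away from one on $I$. By (12),
$$\|U_{t+1}\|=\big|h(\|U_t\|)-\|U_t\|\big|+O(\sqrt\varepsilon).$$
So the norm stays in $I$, and eventually $e_t=\|U_t\|^2-v=O(\sqrt\varepsilon)$.

From then on, with $a_t=(U_t,\zeta)$, Eq. (12) gives $a_{t+1}-a_t=O(\sqrt\varepsilon)$ and
$$e_{t+1}=\Lambda e_t+2(-1)^t\sqrt\varepsilon\,a_t+O(\varepsilon).$$
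Thus $e_t+2(-1)^t\sqrt\varepsilon\,a_t/(1+\Lambda)$ is multiplied by $\Lambda$ at each step, up to $O(\varepsilon)$, and is eventually $O(\varepsilon)$. Beyond some $t_*$, therefore,
$$g_t-2=2\kappa(-1)^t\sqrt\varepsilon\,a_t+O(\varepsilon),\qquad\kappa=-\frac{g'(v)}{1+\Lambda}>0.$$
Consequently
$$(g_{t+1}-1)(g_t-1)=1-2\varepsilon\gamma_t,\qquad\gamma_t=O(1).\tag{B1}$$

Two steps of (12), starting at an even $t$, now give
$$\begin{aligned}U_{t+2}-U_t={}&2\varepsilon[-\gamma_tU_t+\nabla\mathcal E_\varphi(U_t)-\kappa a_t\zeta]\\&+\sqrt\varepsilon\,\Phi[(g_{t+1}-1)n_t+n_{t+1}]+O(\varepsilon^{3/2}).\end{aligned}\tag{B2}$$
Taking norms, $e_{t+2}-e_t=-4\varepsilon v[\gamma_t-\gamma(U_t)]+o(\varepsilon)$. Summing over any interval of bounded rescaled length, we get
$$2\varepsilon\sum_{t\ {\rm even}}[\gamma_t-\gamma(U_t)]\approx0.\tag{B3}$$

Eq. (B2) makes $U$ equicontinuous in rescaled time. By (B3) we may then replace $\gamma_t$ by $\gamma(U_t)$ when summing (B2). The terms $\sqrt\varepsilon(g_{t+1}-2)\Phi n_t$ are orthogonal and of size $O(\varepsilon)$, so their sum is negligible. This proves (14). Note that (B1) and (B3) also hold in regime I.

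## APPENDIX C: THE RETARDED SELF-INTERACTION

We prove Lemma 2. Consider a window of rescaled length $\tau_0$, and suppose inductively that $|R|\le A$ in it up to time $s$. The input $x_u$ enters the process $q$ of (9) only through the law of $s_u$. Therefore
$$\Gamma_{ss}=\mathbb Ef'(q_s)=g_s+\varepsilon\langle\varphi''(U_s)Y_s\rangle+O(\varepsilon^2),$$
$$\Gamma_{su}=\tfrac12\mathbb E\{f'(q_u)[f(q_s^+)-f(q_s^-)]\}\qquad(u<s).$$
Here $q^\pm$ are copies of the process with $s_u$ forced to be $\pm1$, and with the same $x$ and $z$.

Let $j_r$ count the times strictly between $u$ and $r$ at which the two copies decide differently. Then
$$q_r^+-q_r^-=-2\alpha K_{ru}+O(\alpha Aj_r).$$
Since $f'=O(1/\eta)$, the copies disagree at time $r$ with conditional probability $O(\varepsilon^2A(1+j_r))$. Given the type, $x$ and the history up to $u$, the mean of $j_s$ is thus $O(\varepsilon)$.

The true $q_s$ equals one of $q_s^\pm$. Expanding around it, with $f''=O(1/(\eta\rho))$, we obtain
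$$(-1)^{s-u}\Gamma_{su}=\varepsilon^2[\Sigma_{su}+O(\varepsilon)],\qquad\Sigma_{su}=R_{su}\langle\varphi'(U_s)\varphi'(U_u)\rangle .$$
The constant in the error depends on $A$ and $\tau_0$.

Insert this in (10). A single step changes $R$ by $O(\sqrt\varepsilon)$. Two steps, starting at an even $s$, give by (B1)
$$R_{s+2,u}-R_{su}=2\varepsilon\Big[-(\gamma_s-\langle\varphi''(U_s)Y_s\rangle)R_{su}+\varepsilon\sum_{u<r<s}\Sigma_{sr}R_{ru}\Big]+o(\varepsilon).\tag{C1}$$

The coefficients of the linear and quadratic terms in $R$ are bounded by a constant $c_0$ that does not depend on $A$. Take $c>c_0(4+8\tau_0)$ and $A=2e^{c\tau_0}$. If $|R_{ru}|\le2e^{c\varepsilon(r-u)}$ at all earlier times of the window, summing (C1) gives
$$|R_{su}|\le1+o(1)+\tfrac12e^{c\varepsilon(s-u)}.$$
This closes the induction for small $\alpha$. So $R$ is bounded, and by (C1) it is equicontinuous in its first argument. Eq. (B3) then allows us to replace $\gamma_s$ by $\gamma(U_s)$ in the sum of (C1), which is (15).
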